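# VARIABLE SELECTION IN QUANTILE REGRESSION WITHOUT AN ERROR DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** The oracle property of SCAD penalized quantile regression is known when the errors have a positive, finite density at the target quantile. We remove this assumption. For bounded deterministic designs satisfying a restricted eigenvalue condition, the oracle estimator is a local minimizer under every error law. The sparsity and the logarithm of the dimension may both be $o(n)$. For Gaussian designs the errors may be an arbitrary vector. There we determine the signal strength needed for each error vector, up to constants, and show that the Difference Convex Algorithm finds the oracle estimator without knowing the errors' scale or the sparsity. Whenever the errors have no ties, asymptotic normality also holds, with an explicit effective density in place of the error density.

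**Key words and phrases:** Bahadur representation, DCA, nonregular errors, oracle, quantile regression, SCAD.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) makes sense for any response distribution, but its usual theory requires a positive, finite density at the quantile of interest. This excludes counts and rounded measurements, densities with a pole, and quantiles at which the density vanishes. Even in fixed dimension such errors change the rate of convergence and can give non-normal limits (Knight, 1998).

For variable selection, Fan and Li (2001) established the oracle property of the SCAD penalty. Wu and Liu (2009) extended it to quantile regression with a fixed number $d$ of predictors and a continuous positive error density. They showed that if $\lambda\to0$ and $\sqrt n\lambda\to\infty$, some local minimizer selects the true model and has the oracle limit law.

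Later work lets $d$ and the sparsity $s$ grow. Wang, Wu and Li (2012) showed that the oracle estimator is a local minimizer when the signals dominate $\max(s,\sqrt{\log d})/\sqrt n$. Fan, Xue and Zou (2014) computed it at signal strength $\sqrt{s\log d/n}$. Tan, Wang and Zhou (2022) reached $\sqrt{\log d/n}$ for a smoothed loss and its own oracle. All three keep the density assumption. Under much weaker noise assumptions, d'Orsi et al. (2021) obtained estimation rates for the $L_1$ penalized Huber estimator, but not the oracle property.

We prove the oracle property without a density. Theorem 1 treats deterministic designs, and in fixed dimension its conditions on $\lambda$ are exactly those of Wu and Liu. Theorems 2 and 3 treat Gaussian designs with arbitrary errors, which may be dependent. They give matching bounds on the signal strength and a normal limit. Theorem 4 shows that the Difference Convex Algorithm (DCA) used by Wu and Liu computes the estimator.

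Several ingredients are borrowed. The dual variables are the regression rank scores of Gutenbrunner and Jurečková (1992). Pivotal tuning follows Belloni and Chernozhukov (2011). Reducing the set of wrongly penalized coordinates at each stage follows Zhang (2013). Rotation invariance and the convolution of the errors with a normal law appear in El Karoui et al. (2013), where the dimension is proportional to $n$. The new steps are a density-free bound on the dual solution, a Bahadur representation uniform over all error vectors, and the use of artificial regressors to measure the curvature of the loss.

Section 2 defines the estimator. Section 3 states its asymptotic properties, Section 4 treats computation, and Section 5 discusses limitations. Proofs are in the Supplement.

## 2. Penalized linear quantile regression

Let
$$y_i=b^*+x_i^T\beta^*+\epsilon_i,\qquad x_i\in\mathbb R^d,\quad i=1,\dots,n,$$
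with design matrix $X$. Write $S$ for the support of $\beta^*$, $s=|S|\ge1$ and $\theta=\min_{j\in S}|\beta_j^*|$. Fix $\tau\in(0,1)$ and let $\rho_\tau(r)=r\{\tau-I(r<0)\}$. The intercept is unpenalized, so we work with
$$L(\beta)=\min_b\frac1n\sum_{i=1}^n\rho_\tau(y_i-b-x_i^T\beta),\qquad Q(\beta)=L(\beta)+\sum_{j=1}^dp_{\lambda,\kappa}(|\beta_j|).$$
Here $p_{\lambda,\kappa}(0)=0$ and, for a fixed $a>2$ and $\kappa>0$,
$$p'_{\lambda,\kappa}(t)=\lambda\min\Big\{1,\frac{(a\kappa-t)_+}{(a-1)\kappa}\Big\},\qquad t>0.$$
The usual SCAD penalty has $\kappa=\lambda$. Other values of $\kappa$ amount to changing the unit of the response.

An *oracle estimator* $\hat\beta^o$ is a minimizer of $L$ among vectors supported on $S$. We put $L^o=L(\hat\beta^o)$.

## 3. Asymptotic properties

All quantities may depend on $n$, except $\tau$, $a$ and the constants $M\ge1$ and $c_0>0$ below. The letters $c$ and $C$ denote small and large positive constants depending only on $\tau$, $M$ and $c_0$. "With high probability" means with probability tending to one.

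### 3.1 Deterministic designs

We use two conditions.

(i) The errors are independent, with quantile functions $q_i$. There is a nondecreasing function $q$ on $[\tau-c_0,\tau+c_0]\subset(0,1)$, with $q(\tau)=0$, such that $q_i(u)$ lies between $q(u)$ and $Mq(u)$ for all $i$ and all $u\ne\tau$ in this interval.

(ii) The design is deterministic, $|x_{ij}|\le M$, and
$$\frac1n\sum_i|b+x_i^T\Delta|\ge c_0(|b|+\|\Delta\|_2)\quad\text{whenever}\quad\|\Delta\|_1\le8\sqrt s\,(|b|+\|\Delta\|_2).$$

Condition (i) holds for i.i.d. errors with **any** law, once a $\tau$-th quantile is absorbed into $b^*$. It also covers rescalings of such errors by factors in $[1,M]$, and heterogeneous errors with $\tau$-th quantile zero and densities bounded above and below near zero. Condition (ii) is a restricted $L_1$ eigenvalue condition of the kind used by Wang (2013). Define
$$\omega(t)=q(\tau+t)-q(\tau-t).$$

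**Theorem 1 (Oracle).** *Assume (i) and (ii). Let $\lambda\to0$, $n\lambda^2/(s+\log d)\to\infty$ and $\theta>a\kappa+C\omega(\lambda)$. With high probability, every oracle estimator is a local minimizer of $Q$ and satisfies $\|\hat\beta^o-\beta^*\|_2\le C\omega(\lambda)$.*

**Remark 1.** Let $d$ and $\beta^*$ be fixed and $\kappa=\lambda$. A bounded design satisfies (ii) if its Gram matrix, including the intercept, has a positive definite limit. For i.i.d. errors with a unique $\tau$-th quantile we have $\omega(\lambda)\to0$. Thus $\lambda\to0$ and $\sqrt n\lambda\to\infty$ suffice. The local minimizer equals the oracle estimator, so it inherits the normal limit in the regular case and any nonstandard limit otherwise. If $P(\epsilon_i<0)<\tau<P(\epsilon_i\le0)$, it equals $\beta^*$ exactly.

The order $\sqrt{s/n}$ in the condition on $\lambda$ cannot be lowered under (i).

**Proposition 1 (Sharpness).** *Let $\tau=1/2$, $s\to\infty$ and $s^2/n\to0$. Assume (ii), and let the eigenvalues of $n^{-1}(\mathbf 1,X_S)^T(\mathbf 1,X_S)$ be at most $M$. Suppose some column $z\in\{\pm1\}^n$ of $X$ is orthogonal to $\mathbf 1$ and $X_S$. Let the $z_i\epsilon_i$ be i.i.d. with density $1/2$ on $(-1,0)$ and $1$ on $(0,1/2)$. If $\lambda\le c\sqrt{s/n}$, then with high probability no oracle estimator is a local minimizer of $Q$, for any $\kappa$.*

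### 3.2 Gaussian designs and arbitrary errors

We now replace (i) and (ii) by the following condition.

(G) The $x_i$ are i.i.d. $N(0,\Sigma)$, with $\Sigma_{jj}\le1$ and $\lambda_{\min}(\Sigma)\ge c_0^2$. The error vector $\epsilon\in\mathbb R^n$ is nonrandom and arbitrary.

The probability statements below are uniform in $\epsilon$. By conditioning, they apply to any random errors independent of $X$.

Let $\Phi$ and $\varphi$ be the standard normal distribution and density functions. For $r>0$, define $b_r$, $f_r$ and $h(r)$ by
$$\frac1n\sum_i\Phi\Big(\frac{b_r-\epsilon_i}r\Big)=\tau,\qquad f_r=\frac1{nr}\sum_i\varphi\Big(\frac{b_r-\epsilon_i}r\Big),\qquad h(r)=rf_r.$$
Thus $f_r$ is the density, at its $\tau$-th quantile, of the empirical error law convolved with $N(0,r^2)$.

The function $h$ is the derivative of the convex function $r\mapsto\min_bn^{-1}\sum_iE\rho_\tau(\epsilon_i-b-rg)$, where $g\sim N(0,1)$. It is continuous and nondecreasing, and tends to $\varphi(\Phi^{-1}(\tau))$ as $r\to\infty$. With $\sup\emptyset=0$, put
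$$\Omega(t)=\sup\{r>0:h(r)\le t\},\qquad t_k=\sqrt{k\lambda^2+s/n},\qquad\eta_*=C\lambda\max_{1\le k\le s}\frac{\Omega(Ct_k)}{t_k}.\tag{3.1}$$

**Theorem 2 (Oracle and signal threshold).** *Assume (G), $n\lambda^2-2\log d\to\infty$ and $s\lambda^2\le c$.*

*(a) Let $\eta_*\le\kappa<\theta/(a+1)$. With high probability the oracle estimator is unique, is a local minimizer of $Q$, and is the only local minimizer with at most $s$ nonzero coordinates outside $S$.*

*(b) Let $\Sigma=I$. Suppose $|\beta_j^*|=\theta$ on a set $K\subset S$ of size $k\ge1$, where $\theta\le c\lambda\,\Omega(ct_k)/t_k$. Let $\tilde\beta$ minimize $L$ among vectors supported on $S\setminus K$. With high probability, $\tilde\beta$ is a local minimizer of $Q$ for every $\kappa$ with $a\kappa<\min_{j\in S\setminus K}|\tilde\beta_j|$.*

The estimation error of $\tilde\beta$ does not depend on $\beta^*_{S\setminus K}$. Part (b) therefore covers any given $\kappa$ when those coefficients are large. Hence, for every error vector, (3.1) is the threshold for the conclusion of (a), up to the constants inside and outside $\Omega$.

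**Theorem 3 (Asymptotic normality).** *Assume (G) and $s/n\to0$, and let the $\epsilon_i$ be distinct. Put $R=\|\Sigma_{SS}^{1/2}(\hat\beta_S^o-\beta_S^*)\|_2$. For any deterministic nonzero vectors $v\in\mathbb R^s$,*
$$\frac{\sqrt n\,f_R\;v^T(\hat\beta^o_S-\beta_S^*)}{\sqrt{\tau(1-\tau)\,v^T\Sigma_{SS}^{-1}v}}\xrightarrow{\mathcal L}N(0,1).$$

This is the limit law of Wu and Liu (2009) with $f_R$ in place of $f(0)$. In the following case the normalization can be made nonrandom.

**Corollary 1.** *Let the design be as in (G), with $s\to\infty$ and $s/n\to0$. Let the errors be i.i.d., independent of $X$, with a fixed continuous distribution function $F$. Suppose $F(t)-\tau\sim B\operatorname{sign}(t)|t|^\nu$ as $t\to0$, where $B,\nu>0$. Then*
$$\frac{\sqrt s\;v^T(\hat\beta_S^o-\beta_S^*)}{r_n\sqrt{v^T\Sigma_{SS}^{-1}v}}\xrightarrow{\mathcal L}N(0,1),\qquad r_n=\Big\{\frac{\sqrt{\tau(1-\tau)s/n}}{B\,E|g|^{1+\nu}}\Big\}^{1/\nu}.$$
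*If also $n\lambda^2\to\infty$ and $s\lambda^2\to0$, then with high probability, up to constants that may depend on $F$,*
$$\eta_*\asymp\begin{cases}\lambda(\lambda^2+s/n)^{(1-\nu)/(2\nu)},&\nu\ge1,\\ \lambda(s\lambda^2)^{(1-\nu)/(2\nu)},&\nu\le1.\end{cases}$$

**Remark 2.** For fixed $s$ and $\nu\ne1$ the limit is non-normal (Knight, 1998), so a growing model restores normality. For $\nu=1$ and $d\to\infty$, the choice $\lambda=\sqrt{3\log d/n}$ gives the threshold $\sqrt{\log d/n}$ whenever $s\log d=o(n)$.

## 4. Algorithms

For $v\in[-1,1]^d$, let $\pi_v(\beta)=\|\beta\|_1-v^T\beta$. Define $v(\beta)$ by
$$v_j(\beta)=\operatorname{sign}(\beta_j)\min\Big\{1,\frac{(|\beta_j|-\kappa)_+}{(a-1)\kappa}\Big\}.$$
A *DCA step with slope $\lambda$* replaces $\beta$ by any minimizer of $L+\lambda\pi_{v(\beta)}$. This is a linear program. Call $\beta$ *stationary* if it is itself such a minimizer. Up to an additive constant, this convex function majorizes $Q$ and touches it at $\beta$, so every local minimizer of $Q$ is stationary.

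**Algorithm 1.** Start at $0$. Take $\lfloor\log_2d\rfloor+1$ DCA steps with a slope $\lambda_0\le\lambda$, and then one step with slope $\lambda$.

The right value of $\kappa$ depends on the unknown errors. We choose it by gradually increasing the concavity, as in Mazumder, Friedman and Hastie (2011), and adding a stopping rule.

**Algorithm 2.** Let $\kappa_0$ be the sup norm of a minimizer of $L+\lambda\|\cdot\|_1$, and return $0$ if $\kappa_0=0$. Otherwise run Algorithm 1 with $\lambda_0=\lambda$ for $\kappa=\kappa_0,\kappa_0/2,\kappa_0/4,\dots$. Return the first output that is stationary and has no coordinate with $0<|\beta_j|<a\kappa$.

**Theorem 4 (Computation).** *Each statement below holds with high probability.*

*(a) Assume (i), (ii) and the conditions on $\lambda$ in Theorem 1. Let $n\lambda_0^2/\log(2d)\to\infty$ and $s\lambda_0^2\to0$. Algorithm 1 returns an oracle estimator provided*
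$$C\max_{1\le k\le s}k^{-1/2}\,\omega\big(C(\lambda+\lambda_0\sqrt k)\big)\le\kappa<\theta/(a+1).\tag{4.1}$$

*(b) Assume (G) and the conditions on $\lambda$ in Theorem 2. Algorithm 1 with $\lambda_0=\lambda$ returns the oracle estimator if $\eta_*\le\kappa<\theta/(a+1)$. Algorithm 2 returns it if $\theta>2(a+1)\eta_*$.*

Apart from $a$, the only tuning input of Algorithm 2 is $\lambda$, which can be set from $n$ and $d$ alone.

## 5. Discussion

The error density plays no essential role in the oracle property. The error law affects the signal strength required, through $\omega$ or $\Omega$, but not the slope $\lambda$.

The results have three limitations. Theorem 1 uses an intercept and bounded covariates, which Wu and Liu (2009) do not need under their density assumption. Theorems 2 and 3 rely on Gaussian covariates, and $f_R$, like $f(0)$, is not observed. Finally, Proposition 1 and Theorem 2(b) concern the SCAD criterion and are not lower bounds over all estimators.

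## Supplement

We take $b^*=0$ without loss of generality. We write $\Delta=\beta-\beta^*$, and $\|\cdot\|$ for the Euclidean or operator norm.

### A.1 Preliminaries

We use the standard symmetrization, contraction and Gaussian concentration inequalities (Ledoux and Talagrand, 1991). We also use Gordon's (1988) comparison, in the form of Theorem II.1(i) of Thrampoulidis, Oymak and Hassibi (2014). For compact sets $\mathcal U,\mathcal V$, continuous $\psi$, and independent standard Gaussian arrays $G,g,g'$,
$$P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\{v^TGu+\psi(u,v)\}<t\Big)\le2P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\{\|u\|g^Tv+\|v\|g'^Tu+\psi(u,v)\}\le t\Big).\tag{A.1}$$

For a matrix $Z$ with rows $z_i^T$, let
$$\mathcal P(Z)=\{\alpha\in[\tau-1,\tau]^n:\mathbf 1^T\alpha=0,\ Z^T\alpha=0\}.$$
Linear programming duality gives
$$\min_{b,\delta}\sum_i\rho_\tau(e_i-b-z_i^T\delta)=\max_{\alpha\in\mathcal P(Z)}\alpha^Te.\tag{A.2}$$
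For an optimal pair, $\alpha_i$ is a subgradient of $\rho_\tau$ at the $i$-th residual. Summing $(\alpha_i-\tau)(\alpha_i-\tau+1)\le0$ shows that $\|\alpha\|\le\sqrt n/2$ on $\mathcal P(Z)$. Every such $\alpha$ satisfies $nL(\beta)\ge\alpha^T(\epsilon-X\Delta)$.

Let $K(v)=\{j:v_j\ne\operatorname{sign}\beta_j^*\}$, with $\operatorname{sign}0=0$. Each summand of $\pi_v$ is nonnegative and 2-Lipschitz. Checking coordinates one at a time gives
$$\pi_v(\beta^*)-\pi_v(\beta)\le2\|\Delta_{K(v)}\|_1-\|\Delta_{S^c}\|_1.\tag{A.3}$$

Our selection results reduce to three properties, for a number $\eta\ge0$.

- **(P1)** Every oracle estimator has $\|\hat\beta^o-\beta^*\|_\infty\le\eta$.
- **(P2)** $L(\beta)\ge L^o-(\lambda/2)\|\beta_{S^c}\|_1$ for all $\beta$.
- **(P3)** If $|K(v)|\le2s$, every minimizer of $L+\lambda_0\pi_v$ has at most $|K(v)|/2$ coordinates with $|\Delta_j|>\eta$.

By (A.2), (P2) holds if some maximizer $\hat\alpha$ of $\alpha^T\epsilon$ over $\mathcal P(X_S)$ has $\|X^T\hat\alpha\|_\infty\le n\lambda/2$.

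**Lemma 1.** *Assume (P1) and (P2).*

*(a) If $\theta>a\kappa+\eta$, every oracle estimator is a local minimizer of $Q$.*

*(b) If (P3) holds and $\eta\le\kappa<\theta/(a+1)$, Algorithm 1 returns an oracle estimator. If also $\lambda_0=\lambda$, every stationary point with at most $s$ nonzero coordinates outside $S$ is an oracle estimator.*

*(c) If (P3) holds with $\lambda_0=\lambda$ and $\theta>2(a+1)\eta$, Algorithm 2 returns an oracle estimator.*

*Proof.* (a) Near $\hat\beta^o$ the penalty is constant on $S$ and equals $\lambda|\beta_j|$ off $S$. Apply (P2).

(b) If $|\Delta_j|\le\eta$, then $j\notin K(v(\beta))$. Initially $K=S$, and by (P3) each step at least halves $|K|$. So $K$ is empty before the last step.

When $K(v)$ is empty, (P2) gives $L(\beta)+\lambda\pi_v(\beta)\ge L^o+(\lambda/2)\|\beta_{S^c}\|_1$, and $\hat\beta^o$ attains the value $L^o$. Every minimizer is then an oracle estimator.

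A stationary point of the stated kind has $|K|\le2s$. Then (P3) gives $|K|\le|K|/2$, so $K$ is empty.

(c) By (P3) with $v=0$, we have $\kappa_0\ge\theta-\eta\ge\theta/(a+1)$. The grid therefore meets $[\theta/(2a+2),\theta/(a+1))$. At that value, (a) and (b) show that the output is an oracle estimator and passes the stopping rule.

Suppose the algorithm stops at a larger $\kappa$. As $\kappa>\eta$, induction with (P3) shows that every iterate has at most $s$ coordinates outside $S$ with $|\beta_j|>\kappa$. Hence $|K|\le2s$ throughout. At the output $v(\beta)=\operatorname{sign}\beta$, so each $j\in K$ has $|\Delta_j|\ge\min(\theta,a\kappa)>\eta$. Stationarity and (P3) again force $K=\emptyset$. □

### A.2 Deterministic designs

*Proof of Theorems 1 and 4(a).* For Theorem 1 put $\lambda_0=\lambda$. Write $\epsilon_i=q_i(U_i)$ with independent uniform $U_i$, and let $\xi_i=\tau-I(U_i<\tau)$. Then $E\xi_i=0$ and $\xi_i\in\partial\rho_\tau(\epsilon_i)$.

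For $u_i=b+x_i^T\Delta$, define
$$\mathcal L(u)=\frac1n\sum_i\{\rho_\tau(\epsilon_i-u_i)-\rho_\tau(\epsilon_i)\}=-\frac{\xi^Tu}n+\frac1n\sum_iD_i(u_i).$$
Here $D_i(u_i)$ equals $(u_i-\epsilon_i)_+$ if $U_i>\tau$ and $(\epsilon_i-u_i)_+$ if $U_i<\tau$. Put
$$N=|b|+\|\Delta\|,\qquad\mathcal N=\lambda(|b|+\|\Delta_S\|)+\lambda_0\|\Delta_{S^c}\|_1,\qquad I_\pm(t)=\{i:0<\pm(U_i-\tau)\le t\}.$$

*Step 1: a lower bound on the loss.* Fix a small constant $c_1$. We claim that with high probability, for all $(b,\Delta)$ and all dyadic $t\le c_0$,
$$\|(\mathbf 1,X)^T\xi\|_\infty\le c_1n\lambda_0,\qquad|\xi^Tu|\le c_1n\mathcal N,\qquad\Big|\sum_{i\in I_\pm(t)}(u_i)_\pm-t\sum_i(u_i)_\pm\Big|\le c_1n\mathcal N.\tag{A.4}$$
The first two bounds follow from $E\|(\mathbf 1,X)^T\xi\|_\infty\le C\sqrt{n\log(2d)}$ and $E\|(\mathbf 1,X_S)^T\xi\|\le C\sqrt{ns}$. For the third, symmetrization and contraction bound the expected supremum over $\mathcal N\le1$ by
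$$C\sqrt{nt}\,\big\{\sqrt s/\lambda+\sqrt{\log(2d)}/\lambda_0\big\}=\sqrt t\cdot o(n).$$
Summing over dyadic $t$ and applying Markov's inequality proves the claim. Note that (A.4) depends on the errors only through the $U_i$.

Work on this event. Taking $u=\pm\mathbf 1$ gives $|I_\pm(t)|\le2nt$ for $t\ge c_1\lambda$. On $I_\pm(t)$ we have $|\epsilon_i|\le M|q(\tau\pm t)|$. Keep only these terms of $\sum_iD_i$. For $(b,\Delta)$ in the cone of (ii) and dyadic $t\in[c_1\lambda,c_0]$, we obtain
$$\mathcal L(u)\ge t\{c_0N-2M\omega(t)\}-3c_1(\lambda N+\lambda_0\|\Delta_{S^c}\|_1).\tag{A.5}$$

*Step 2: (P1).* Let $u$ correspond to an oracle estimator and its intercept, so that $\mathcal L(u)\le0$. Choose a dyadic $t\in[6c_1\lambda/c_0,12c_1\lambda/c_0)$. Then (A.5) gives
$$N\le4M\omega(t)/c_0.\tag{A.6}$$
For small $c_1$ we have $t\le\lambda$, and so $N\le C\omega(\lambda)$.

*Step 3: (P2).* Keep the same $u$ and $t$, and first suppose $\omega(t)>0$. Let $\hat\alpha$ be an oracle dual solution and $w=\xi-\hat\alpha$. Then $|w_i|\le1$, and $w_iu_i\ge0$ by monotonicity of subgradients. Since $\hat\alpha^Tu=0$,
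$$\sum_iw_iu_i=\xi^Tu\le c_1n\lambda N.$$

One of $q(\tau+t)$ and $-q(\tau-t)$ is at least $\omega(t)/2$. Suppose it is the first; the other case is symmetric. If $w_i>0$, then $U_i>\tau$ and $\hat\alpha_i<\tau$, so $u_i\ge\epsilon_i$. Either $i\in I_+(t)$, or $u_i\ge q(\tau+t)\ge\omega(t)/2$. By (A.6),
$$\sum_i(w_i)_+\le2nt+\frac{2c_1n\lambda N}{\omega(t)}\le Cc_1n\lambda.$$
The factor $\omega(t)$ has cancelled, and $C$ does not depend on $c_1$.

The intercept controls the negative parts, because $|\sum_iw_i|=|\sum_i\xi_i|\le c_1n\lambda$. Thus $\|w\|_1\le Cc_1n\lambda$. For small $c_1$,
$$\|X^T\hat\alpha\|_\infty\le\|X^T\xi\|_\infty+M\|w\|_1\le n\lambda/2,$$
which gives (P2).

If $\omega(t)=0$, add the function $x\mapsto\zeta(x-\tau)$ to $q$ and to every $q_i$. This preserves (i) and (A.4), so (P2) holds for each $\zeta>0$. Let $\zeta\downarrow0$; the loss converges uniformly, so (P2) holds in the limit. Lemma 1(a) now proves Theorem 1.

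*Step 4: (P3).* Let $K=K(v)$ have size $k\le2s$, and let $u$ correspond to a minimizer of $L+\lambda_0\pi_v$. By (A.3) and (A.4),
$$-\tfrac12\lambda_0(|b|+\|\Delta\|_1)\le\mathcal L(u)\le\lambda_0(2\|\Delta_K\|_1-\|\Delta_{S^c}\|_1).$$
Hence $\|\Delta\|_1\le2\|\Delta_S\|_1+4\|\Delta_K\|_1+|b|\le8\sqrt sN$. So (A.5) applies and gives
$$t\{c_0N-2M\omega(t)\}\le(\lambda+2\lambda_0\sqrt k)N.$$
Take the smallest dyadic $t\ge2(\lambda+2\lambda_0\sqrt k)/c_0$. Then $\|\Delta\|\le C\omega(C(\lambda+\lambda_0\sqrt k))$.

Let $\eta$ be the left side of (4.1), with its constant large enough. Then $\|\Delta\|^2\le\eta^2\max(k,1)/2$, which implies (P3). Step 2 gives (P1) for this $\eta$. Lemma 1(b) completes the proof. □

*Proof of Proposition 1.* Consider $u=b\mathbf 1+X_S\Delta_S-\gamma z$ with $N+|\gamma|\le C\sqrt{s/n}$. On this set $\|u\|_\infty\le\zeta_n$ for some $\zeta_n\to0$, and
$$\frac1n\sum_iED_i(u_i)=V(u):=\frac1{4n}\sum_i\{u_i^2+(z_iu_i)_+^2\}.$$
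Each $D_i$ is 1-Lipschitz, and vanishes on $[-\zeta_n,\zeta_n]$ unless $|\epsilon_i|\le\zeta_n$. Symmetrization and contraction give, uniformly,
$$\mathcal L(u)=-\xi^Tu/n+V(u)+O_p(\sqrt{\zeta_n}\,s/n).$$

By Chebyshev's inequality, $\|(\mathbf 1,X_S)^T\xi\|\asymp\sqrt{ns}$ with high probability. Also $V(u)\asymp N^2$ when $\gamma=0$. Convexity then shows that every oracle fit $u$ has $N\le C\sqrt{s/n}$ and $\mathcal L(u)\le-cs/n$. Since $D_i\ge0$, the second bound forces $N\ge c\sqrt{s/n}$.

For this $u$, orthogonality gives $\sum_i(z_iu_i)_+=\|u\|_1/2\ge nc_0N/2$. Hence
$$V(u-\gamma z)\le V(u)-c_0N\gamma/4+\gamma^2/2.$$
Take $\gamma=c_0N/4$ and use $\xi^Tz=O_p(\sqrt n)$. The loss falls by at least $\gamma^2/2-o_p(s/n)$, which exceeds $\lambda\gamma$ with high probability. By convexity of $L$, arbitrarily short steps in this direction lower $Q$. □

### A.3 Gaussian designs

Rank the $\epsilon_i$, breaking ties arbitrarily. From now on, let $\xi_i=\tau-1$ for ranks below $\lceil n\tau\rceil$ and $\xi_i=\tau$ for ranks above it. Choose the remaining entry in $[\tau-1,\tau]$ so that $\sum_i\xi_i=0$. Then $\|\xi\|^2=n\tau(1-\tau)+O(1)$.

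**Lemma 2 (Bahadur representation).** *Let $Z$ be an $n\times p$ standard Gaussian matrix, with $p\ge1$ and $\zeta=p/n\le c$. Let $(\hat b,\hat\delta)$ be the quantile regression of $\epsilon$ on $(\mathbf 1,Z)$, and $R=\|\hat\delta\|$.*

*(a) The fit is almost surely unique, and $\hat\delta$ is spherically symmetric. If the $\epsilon_i$ are distinct, then $R>0$ almost surely.*

*(b) With probability at least $1-C\zeta^p$, either $R=0$ or $\|f_R\hat\delta-Z^T\xi/n\|\le C\zeta^{3/5}$.*

*(c) With probability at least $1-Ce^{-cp}$, $\ \Omega(c\sqrt\zeta)\le R\le\Omega(\sqrt\zeta)$.*

*Proof.* (a) The solution set is a bounded convex union of cells of the arrangement of hyperplanes $\{\epsilon_i=b+z_i^T\delta\}$. If it is not a point, it contains a one-dimensional cell. The direction $(e_0,e)$ of this cell solves $e_0+z_i^Te=0$ on a set $J$ of $p$ indices, and $e\ne0$. The objective is constant along the cell, so
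$$\sum_{i\notin J}\psi_i(e_0+z_i^Te)=0\quad\text{for some }\psi_i\in\{\tau-1,\tau\}.$$
Given the rows in $J$, each of these finitely many sums is a nondegenerate normal variable. This proves uniqueness, and rotation invariance gives spherical symmetry.

If the errors are distinct, $\xi$ is the only dual solution of the intercept-only problem. Then $R=0$ forces $Z^T\xi=0$, which has probability zero.

(b) Suppose $R>0$. Almost surely at most $p+1$ residuals vanish. Indeed, on $p+2$ indices, $\epsilon$ lies in the span of $(\mathbf 1,Z)$ only if it is constant there, and interpolation then forces $\hat\delta=0$.

Let $\Lambda=\log(1/\zeta)$ and let $Z'$ be an independent copy of $Z$. For given $(b,\delta)$ put
$$w_i=\xi_i-\tau+I(\epsilon_i<b+z_i^T\delta),$$
and define $w_i'$ likewise from $z_i'$. Let $J$ be the set where $w_i\ne0$ or $w_i'\ne0$. We claim that with probability at least $1-C\zeta^p$ the following hold:

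- $\|Z^T\xi\|\le C\sqrt{np\Lambda}$;
- every submatrix of $Z$ or $Z'$ with $l$ rows has norm at most $C\sqrt{\Lambda\max(l,p)}$;
- for all $(b,\delta)$,
$$\Big|\sum_i(w_i-w_i')\Big|+\Big|\sum_i(|w_i|-|w_i'|)\Big|+\Big\|\sum_i(w_iz_i-w_i'z_i')\Big\|\le C\Lambda\sqrt{p\max(|J|,p)}.\tag{A.7}$$

The first two follow from Gaussian concentration and a union bound over row sets. For the third, condition on the unordered pairs $\{z_i,z_i'\}$, so that the summands have independent symmetric signs. By Sauer's lemma, $(b,\delta)$ produces at most $e^{Cp\Lambda}$ indicator patterns. Apply Hoeffding's inequality to each pattern and each point of a $1/2$-net of the unit sphere, of size at most $5^p$. This bounds the left side of (A.7) by $C\sqrt{p\Lambda}(\sqrt{|J|}+\|Z_J\|+\|Z_J'\|)$, where the subscript selects rows. The claim follows. Call this event $\mathcal E$.

Now take $(b,\delta)=(\hat b,\hat\delta)$. Put $a_i=(\hat b-\epsilon_i)/R$ and, with $E'$ denoting expectation over $Z'$,
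$$\bar\Phi=\frac1n\sum_i\Phi(a_i),\qquad\bar\varphi=\frac1n\sum_i\varphi(a_i),\qquad\mu=\frac1n\sum_iE'|w_i'|.$$
The averages of $w_i'$, $|w_i'|$ and $w_i'z_i'$ have conditional means $\bar\Phi-\tau$, $\mu$ and $\bar\varphi\hat\delta/R$. By Cauchy–Schwarz, their mean squared deviations are at most $C\zeta\sqrt\mu$. So with conditional probability at least $1/2$, all three are within $C\zeta^{1/2}\mu^{1/4}$ of their means. It suffices to prove the bound in (b) on the intersection of this event with $\mathcal E$. That bound involves only $Z$, so it then fails with probability at most $2P(\mathcal E^c)$.

Outside at most $p+1$ indices, $\xi_i-w_i$ equals the dual solution. Hence $|\sum_iw_i|\le p+1$ and $\|\sum_iw_iz_i-Z^T\xi\|\le Cp\sqrt\Lambda$. Together with (A.7), this gives
$$|\bar\Phi-\tau|+\Big\|\bar\varphi\frac{\hat\delta}R-\frac{Z^T\xi}n\Big\|\le C\Lambda\sqrt{\zeta\max(|J|/n,\zeta)}+C\zeta^{1/2}\mu^{1/4}.\tag{A.8}$$
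The trivial bounds $|J|\le n$ and $\mu\le1$ yield $|\bar\Phi-\tau|+\bar\varphi\le C\Lambda\sqrt\zeta$.

We use this to improve the bounds on $\mu$ and $|J|$. Both $I(a_i>0)$ and $\tau-\xi_i$ are nonincreasing in the rank of $\epsilon_i$, and they take the values 0 and 1 apart from at most one entry of the second. Their differences therefore all have the same sign. Since $\Phi(-|x|)\le2\varphi(x)$,
$$\mu\le\frac1n\sum_i\Phi(-|a_i|)+\Big|\frac1n\sum_iI(a_i>0)-\tau\Big|\le4\bar\varphi+|\bar\Phi-\tau|\le C\Lambda\sqrt\zeta.$$
By (A.7) it follows that $|J|\le1+\sum_i(|w_i|+|w_i'|)\le Cn\Lambda\sqrt\zeta$. The right side of (A.8) is thus at most $C\Lambda\zeta^{5/8}$.

It remains to replace $\bar\varphi$ by $h(R)$. The function $H=\varphi\circ\Phi^{-1}$ is concave and symmetric on $[0,1]$ and vanishes at both ends. Hence $|H(x)-H(y)|\le H(|x-y|)$. The differences $\Phi(a_i)-\Phi((b_R-\epsilon_i)/R)$ have a common sign and average $\bar\Phi-\tau$. Jensen's inequality and $H(x)\le Cx\sqrt{\log(e/x)}$ give
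$$|\bar\varphi-h(R)|\le H(|\bar\Phi-\tau|)\le C\zeta^{3/5}.$$
This proves (b).

(c) The ratio $\|Z^T\xi\|/\|\xi\|$ has the $\chi_p$ law. By (b), with probability at least $1-Ce^{-cp}$, either $R=0$ or $2c\sqrt\zeta\le h(R)\le\sqrt\zeta$. This gives the upper bound.

For the lower bound, suppose $r_0=\Omega(c\sqrt\zeta)>0$, so that $h(r_0)\le c\sqrt\zeta$. Approximate $\epsilon$ by vectors with distinct entries. Close approximations have $h(r_0)<2c\sqrt\zeta$ and $R>0$, and hence $R\ge r_0$ with the stated probability. By uniqueness their fits converge almost surely, so the bound passes to the limit. □

*Proof of Theorem 3.* Apply Lemma 2 with $Z=X_S\Sigma_{SS}^{-1/2}$. Put $\chi=\|Z^T\xi\|/\|\xi\|$, which has the $\chi_s$ law. Since $(s/n)^{3/5}=o(\sqrt{s/n})$ and $\sqrt s/\chi=O_p(1)$,
$$\sqrt n\,h(R)=\sqrt{\tau(1-\tau)}\,\chi\,\{1+o_p(1)\}.\tag{A.9}$$
By spherical symmetry, $f_R\hat\delta$ has the law of $h(R)U$, where $U$ is uniform on the unit sphere and independent of $Z$. The theorem follows because $\chi U\sim N(0,I_s)$. □

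*Proof of Corollary 1.* Let $F_n$ be the empirical distribution function of the errors. Then $E_gF_n(b_r+rg)=\tau$ and $h(r)=E_g[g\{F_n(b_r+rg)-\tau\}]$.

Suppose $\sqrt n\|F_n-F\|_\infty$ stays bounded, $r\to0$ and $\sqrt nr^\nu\to\infty$. Since $|F(t)-\tau|/|t|^\nu$ is bounded, dominated convergence gives
$$r^{-\nu}\{E_gF_n(r(x+g))-\tau\}\to B\,E\{\operatorname{sign}(x+g)|x+g|^\nu\}.$$
The limit is strictly increasing in $x$ and vanishes at $0$, so $b_r/r\to0$. Dominated convergence again gives $h(r)\sim Br^\nu E|g|^{1+\nu}$.

As $\|F_n-F\|_\infty=O_p(n^{-1/2})$, monotonicity of $h$ and (A.9) show that $R/r_n\to1$ in probability. Spherical symmetry gives the normal limit. The expansion of $h$ holds along every admissible sequence $r$, so $\Omega(Ct_k)\asymp t_k^{1/\nu}$ uniformly in $k\le s$. This gives the order of $\eta_*$. □

For compact $T\subset\mathbb R^n$, let $\mathrm w(T)=E\max_{\alpha\in T}g^T\alpha$ with $g\sim N(0,I_n)$. The next lemma takes the place of a lower bound on the density. We use the fact that any fixed $m$ coordinates of a uniform unit vector in $\mathbb R^p$ have norm between $\frac12\sqrt{m/p}$ and $2\sqrt{m/p}$, with probability at least $1-Ce^{-cm}$.

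**Lemma 3 (Nearly optimal dual solutions).** *Let $m\ge C$, $p=s+m\le cn$ and $\ell_m=2m\,\Omega(\sqrt{p/n})/\sqrt{p/n}$. Put $\tau_0=\min(\tau,1-\tau)$. With probability at least $1-Ce^{-cm}$, the set*
$$T=\{\alpha\in\mathcal P(X_S):\alpha^T\epsilon\ge nL^o-\ell_m\}$$
*has $\mathrm w(T)\ge\tau_0\sqrt{nm}/4$.*

*Proof.* Add $m$ artificial regressors, forming an independent standard Gaussian matrix $W$. Regress $\epsilon$ on $(\mathbf 1,X_S\Sigma_{SS}^{-1/2},W)$, and let $\hat\gamma$ be the coefficient of $W$. Let $\hat\alpha$ be an oracle dual solution, chosen as a function of $X_S$. By Lemma 2, with probability at least $1-Ce^{-cm}$,
$$\|\hat\gamma\|\le2\sqrt{m/p}\;\Omega(\sqrt{p/n}),\qquad\|W^T\hat\alpha\|\le\sqrt{nm}.$$
The optimal value of the enlarged problem is then at least $\hat\alpha^T(\epsilon-W\hat\gamma)\ge nL^o-\ell_m$.

Choose an optimal vertex $\alpha$ of the enlarged dual problem. It lies in $T$ and satisfies $W^T\alpha=0$. At most $p+1$ of its entries lie in $(\tau-1,\tau)$, so it belongs to $T'=T\cap\{\|\alpha\|\ge\tau_0\sqrt{n/2}\}$. By Markov's inequality, outside an event of probability $Ce^{-cm}$,
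$$P\big(\min_{\alpha\in T'}\|W^T\alpha\|=0\,\big|\,X_S\big)\ge1/2.\tag{A.10}$$

Apply (A.1) to this minimum. The auxiliary value is at least
$$\tau_0\sqrt{n/2}\,\|g\|-\max_{\alpha\in T}(-g'^T\alpha),\qquad g\in\mathbb R^m.$$
If $\mathrm w(T)<\tau_0\sqrt{nm}/4$, Gaussian concentration shows that this exceeds $\tau_0\sqrt{nm}/10$ except with probability $Ce^{-cm}$. For $m\ge C$ this contradicts (A.10). □

*Proof of Theorems 2(a) and 4(b).* Uniqueness is Lemma 2(a). By Lemma 1, it suffices to verify (P1)–(P3) with $\eta=\eta_*$ and $\lambda_0=\lambda$. We may assume $\theta>\eta_*$.

Given $X_S$, each $X_j^T\hat\alpha$ is centered normal with variance at most $n/4$. So (P2) fails with probability at most $2de^{-n\lambda^2/2}\to0$.

*Step 1: a growth inequality.* Put $\eta_0=\eta_*/9$. We show that with high probability, for all $\beta$ and all $J\subset\{1,\dots,d\}$ with $1\le|J|\le4s$,
$$L(\beta)-L^o\ge4\lambda(\|\Delta_J\|_1-\eta_0|J|)-\tfrac\lambda2\|\Delta_{S^c}\|_1.\tag{A.11}$$

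For each power of two $k\le8s$, let $m=\lceil C_1kn\lambda^2\rceil$ with $C_1$ large, and put $\mathrm w_k=\tau_0\sqrt{nm}/4$. The conclusion of Lemma 3 holds for all these $m$ with high probability.

Fix $k$ and $A\subset S$ with $|S\setminus A|\le k$ and $A^c\ne\emptyset$. Let $l_A$ be the largest $l$ for which $\{\alpha\in\mathcal P(X_A):\alpha^T\epsilon\ge l\}$ has width at least $\mathrm w_k$, when such an $l$ exists. Call the corresponding set $T_A$. Both depend only on $X_A$. Since $\mathcal P(X_A)\supset\mathcal P(X_S)$, on the event of Lemma 3 they exist and $l_A\ge nL^o-\ell_m$.

Write $X_{A^c}=X_A\Pi+G\Gamma^{1/2}$, where $G$ is standard Gaussian and independent of $X_A$. The conditional covariance $\Gamma$ has diagonal entries at most $1$ and eigenvalues at least $c_0^2$. Given $X_A$, apply (A.1) to
$$\min_{\|u\|=1}\max_{\alpha\in T_A}\Big\{-\alpha^TGu+\frac{n\lambda}2\|\Gamma^{-1/2}u\|_1\Big\}.\tag{A.12}$$
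The auxiliary value is at least $\max_{\alpha\in T_A}g^T\alpha-\sqrt n\,Y/2$, where
$$Y=\max_{\|u\|=1}\{|g'^Tu|-\sqrt n\lambda\|\Gamma^{-1/2}u\|_1\}.$$
The variable $Y$ is 1-Lipschitz in $g'$. It is nonpositive when $\|\Gamma^{1/2}g'\|_\infty\le\sqrt n\lambda$, so its median is nonpositive for large $n$. By Gaussian concentration, (A.12) is at least $\mathrm w_k/2$ except with probability
$$4e^{-\mathrm w_k^2/(8n)}\le4e^{-2kn\lambda^2}.$$
There are at most $(2d)^k\le e^{kn\lambda^2}$ sets $A$. The bound therefore holds for all $k$ and $A$ with high probability.

Given $J$, choose $k$ with $k/2<|J|\le k$, and put $A=S\setminus J$. For $\alpha\in T_A$ we have $\alpha^TX\Delta=\alpha^TG\Gamma^{1/2}\Delta_{A^c}$. Duality and homogeneity give
$$nL(\beta)\ge nL^o-\ell_m+\frac{c_0\mathrm w_k}2\|\Delta_{A^c}\|-\frac{n\lambda}2\|\Delta_{A^c}\|_1.$$
For large $C_1$, the third term on the right is at least $5n\lambda\sqrt k\|\Delta_J\|\ge5n\lambda\|\Delta_J\|_1$. Also $\|\Delta_{A^c}\|_1\le\|\Delta_J\|_1+\|\Delta_{S^c}\|_1$. Finally, $\sqrt{(s+m)/n}$ lies in $[t_{k'},Ct_{k'}]$ with $k'=\min(k,s)$. Hence $\ell_m\le4n\lambda\eta_0|J|$ when the constant in (3.1) is large enough. This proves (A.11).

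*Step 2: (P1) and (P3).* Taking $\beta=\hat\beta^o$ and $|J|=1$ in (A.11) gives $\|\hat\beta^o-\beta^*\|_\infty\le\eta_0$. This is (P1), and it shows that $\hat\beta^o$ has the correct signs.

Let $K=K(v)$ with $|K|\le2s$, and let $\beta$ minimize $L+\lambda\pi_v$. We have $\pi_v(\hat\beta^o)\le\pi_v(\beta^*)+2\eta_0|K|$, so (A.3) gives
$$L(\beta)-L^o\le\lambda(2\|\Delta_K\|_1+2\eta_0|K|-\|\Delta_{S^c}\|_1).$$
Combined with (A.11), this yields $\|\Delta_J\|_1\le3\eta_0|J|$ for every $J\supset K$ with $1\le|J|\le4s$.

If (P3) failed, there would be a set $J_0$ of $\lfloor|K|/2\rfloor+1$ coordinates with $|\Delta_j|>9\eta_0$. The set $J=K\cup J_0$ has $|J|\le\min(3|J_0|,4s)$, and then $\|\Delta_J\|_1>3\eta_0|J|$. This is a contradiction. □

*Proof of Theorem 2(b).* Put $A=S\setminus K$ and $\Psi(e)=\max_{\alpha\in\mathcal P(X_A)}\alpha^Te$. Write $X_K\beta_K^*=\theta\sqrt k\,g$, where $g\sim N(0,I_n)$ is independent of $X_A$. Let $\alpha$ attain $\Psi(\epsilon+\theta\sqrt kg)$, chosen as a function of $(X_A,g)$.

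It suffices to show that $\|X^T\alpha\|_\infty\le n\lambda$. Then $L(\beta)\ge L(\tilde\beta)-\lambda\|\beta_{A^c}\|_1$ for all $\beta$, and the argument of Lemma 1(a) applies.

For $j\notin A$, the vector $X_j-\operatorname{sign}(\beta_j^*)g/\sqrt k$ is independent of $(X_A,g)$. As in the proof of (P2), the inner products of these vectors with $\alpha$ are all at most $n\lambda/2$ in absolute value, with high probability. It remains to prove that
$$|g^T\alpha|\le n\lambda\sqrt k/2.\tag{A.13}$$

Let $m=\lceil kn\lambda^2/100\rceil$ and $p=s-k+m$. For large $n$, $t_k^2/200\le p/n\le t_k^2$. Put $r_0=\frac14\sqrt{m/p}\;\Omega(c\sqrt{p/n})$, with $c$ from Lemma 2(c). If the constant in the hypothesis on $\theta$ is small enough, then $0<\theta\sqrt k\le r_0$.

Regress $\epsilon$ on $\mathbf 1$, $X_A$ and $m$ artificial regressors $W$. By Lemma 2, the coefficient of $W$ has norm at least $2r_0$ with high probability. By convexity,
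$$\min_{\|\gamma\|=2r_0}\Psi(\epsilon-W\gamma)\le\Psi(\epsilon).$$
The auxiliary value in (A.1) for this minimum is at least $\Psi(\epsilon+2r_0g)-r_0\sqrt n\|g'\|$, with $g'\in\mathbb R^m$. The first term is $r_0\sqrt n$-Lipschitz in $g$. So with high probability the minimum is at least $E_g\Psi(\epsilon+2r_0g)-3r_0\sqrt{nm}$. Comparing the two bounds and using concentration once more,
$$\Psi(\epsilon+2r_0g)-\Psi(\epsilon)\le3r_0\sqrt{nm}+O_p(r_0\sqrt n).$$

Let $\alpha_0$, a function of $X_A$, attain $\Psi(\epsilon)$. Then $g^T\alpha_0=O_p(\sqrt n)$. The numbers $g^T\alpha_0$ and $g^T\alpha$ are subgradients of the convex function $x\mapsto\Psi(\epsilon+xg)$ at $0$ and at $\theta\sqrt k\le r_0$. Therefore
$$g^T\alpha_0\le g^T\alpha\le\frac{\Psi(\epsilon+2r_0g)-\Psi(\epsilon+r_0g)}{r_0}\le\frac{\Psi(\epsilon+2r_0g)-\Psi(\epsilon)}{r_0}-g^T\alpha_0.$$
Thus $|g^T\alpha|\le3\sqrt{nm}+O_p(\sqrt n)=\{0.3+o_p(1)\}\,n\lambda\sqrt k$, which proves (A.13). □
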